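# Can a Complex Lagrangian Remove the Bias of a Fluctuating Multiplier in Safe Reinforcement Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion policies for safe reinforcement learning (RL) aim to sample a Boltzmann distribution whose energy is a Lagrangian. The multiplier is learned from samples, so it fluctuates and the actions follow a mixture of such distributions. We show that, with fixed critics, every state-independent penalty on the cost critic leaves a worst-case total variation error $\Omega(1/t)$ in round $t$. This covers the standard and the augmented Lagrangian under any dual update.

We then make the multiplier complex, and multiply the step size $\eta$ by a random complex number with mean one and vanishing higher moments. The imaginary part of the multiplier acts as an augmented penalty centred at each state. Given exact Boltzmann sampling, bounded costs, a nondegenerate optimum and a warm-up, the bias falls to $e^{-c/\eta}$ and stays there for an exponentially long time. Thus $O(\log^2(1/\varepsilon))$ rounds replace $\Omega(1/\varepsilon)$, on arbitrary state and action spaces.

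The same upper bound holds, with instance-dependent constants, when critics and multipliers are learned together on-policy in an unknown finite episodic Markov decision process (MDP). These rates concern the law of the played actions, averaged over the learner's randomness.

## 1. Introduction

Safe RL maximizes reward subject to bounds on expected cost. With entropy regularization, the solution is a Boltzmann policy whose energy is the Lagrangian at the optimal multiplier $\lambda^*$. A diffusion model may represent this policy well, but it only has access to a noisy multiplier.

Cheng et al. (2026) identify these fluctuations as a central difficulty. Their method, ALGD, adds a quadratic penalty to the energy, with the aim of stabilizing training while keeping the optimal policy. Their invariance argument fixes the multiplier at $\lambda^*$ and uses complementary slackness for each action, which a constraint in expectation does not provide. They leave finite-sample guarantees for the coupled dynamics open. We ask which augmentation keeps the optimal policy *while the multiplier is fluctuating*.

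**Primal–Dual Methods.** With exact gradients, linear last-iterate rates are known (Ding et al., 2023). Recent work treats augmented Lagrangians (Lu et al., 2026) and online learning (Tran et al., 2026). In constrained sampling, Chamon et al. (2024) and Hadou et al. (2026) analyze samplers coupled to dual ascent. For sampled feedback, the primal–dual guarantees we know require polynomially many rounds in $1/\varepsilon$.

**Bias Reduction.** Stochastic approximation with constant step $\eta$ generally has bias of order $\eta$. Richardson–Romberg extrapolation cancels leading terms (Dieuleveut et al., 2020; Huo et al., 2023). It does so by taking signed combinations of several runs, so the actions played in each run remain biased.

*Table 1. Total variation error after $T$ rounds, for fixed critics, exact sampling and a nondegenerate optimum.*

| Guidance | Dual update | Error |
|---|---|---|
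| Lagrangian | any | $\Omega(1/T)$ in the worst case |
| Augmented Lagrangian of ALGD | any, with any schedule for $\rho$ | $\Omega(1/T)$ in the worst case |
| Complex Lagrangian | warm-up, then one sample per step | $O(e^{-c\sqrt T})$ |

This paper makes three contributions.

1. We prove the lower bound in Table 1 (Proposition 3.1).
2. We show that a complex multiplier defines an augmented energy (Proposition 3.2). We prove that random complex steps make the bias exponentially small for any stochastic approximation with bounded noise and a holomorphic mean field, started near a linearly stable root (Theorem 3.3).
3. Under a nondegeneracy assumption, we obtain algorithms that need $O(\log^2(1/\varepsilon))$ rounds, both for fixed critics (Theorem 3.4) and for learned tabular critics (Theorem 3.5).

## 2. Preliminaries

**Notation.** The product $z\cdot g=\sum_i z_ig_i$ involves no conjugation. We write $\langle\cdot,\cdot\rangle$ for a Hermitian inner product, $\|\cdot\|$ for its norm, and $\mathrm{TV}$ for total variation distance. By rescaling, the temperature is one.

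**Problem Formulation.** We first fix the critics. In each round a state $s$ is drawn independently from an unknown distribution $d$, and the learner plays an action $a$. Let $Q$ be the reward critic and let $\pi_0(a|s)\propto e^{Q(s,a)}$, which we assume is normalizable. Let $Q_c$ be a vector of $m$ cost critics with thresholds $h$. Put $g=Q_c-h$, scaled so that $\|g\|\le1$. No convexity in $a$ is assumed.

Maximizing entropy-regularized reward under the constraints means solving
$$
\min_\pi\ \mathbb E_{s\sim d}\,D_{\rm KL}\big(\pi(\cdot|s)\,\|\,\pi_0(\cdot|s)\big)\qquad\text{subject to}\qquad \mathbb E_{s\sim d,\,a\sim\pi}\,g(s,a)\le0 .
$$
The Lagrangian, its Boltzmann policy and the convex dual function are
$$
\mathcal L(s,a,\lambda)=-Q+\lambda\cdot g,\qquad \pi_\lambda\propto e^{-\mathcal L},\qquad D(\lambda)=\mathbb E_s\log\mathbb E_{a\sim\pi_0}e^{-\lambda\cdot g}.
$$
Let $P_\lambda$ be the law of $(s,a)$ under $\pi_\lambda$. Then $G(\lambda):=\int g\,dP_\lambda=-\nabla D(\lambda)$.

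**Assumption 1 (Nondegeneracy).** The function $D$ has a minimizer $\lambda^*$ on $\mathbb R^m_+$. For some $\kappa\in(0,1]$, we have $\nabla^2D(\lambda^*)\succeq\kappa I$, and each $i$ satisfies either $\lambda_i^*\ge\kappa$ or $\partial_iD(\lambda^*)\ge\kappa$.

This is a second-order condition together with strict complementarity. By the Gibbs variational principle and complementary slackness, $\pi_{\lambda^*}$ is optimal. Write $P^*=P_{\lambda^*}$, and let $X_t=(s_t,a_t)$ be the outcome of round $t$.

As in the sampling literature, we measure the error by $\mathrm{TV}(\mathrm{Law}(X_t),P^*)$. An error of $\varepsilon$ implies an expected constraint violation of at most $2\varepsilon$.

> *Can the played actions follow the optimal safe policy far more accurately than the multiplier can be estimated?*

## 3. Method

We first identify the obstruction, then remove it, and finally give the algorithms. All proofs are in Appendix C.

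### 3.1. When a Noisy Multiplier Guides the Policy

Say that a method uses a *state-independent penalty* if, before seeing the current state, it chooses a function $\Psi$ and then plays the Boltzmann policy with energy $-Q+\Psi(Q_c)$. The choice may be randomized and may depend on the whole past. Examples are the standard Lagrangian and the energy of ALGD,
$$
\Psi(q)=\frac{[\lambda+\rho(q-h)]_+^2-\lambda^2}{2\rho},
$$
with arbitrary rules for $\lambda$ and $\rho$.

**Proposition 3.1 (Error floor).** *For every such method and every $t\ge1$, there is an instance on which the error in the $t$-th round is at least $10^{-6}/t$. The instance has two states, two actions and one constraint, and satisfies Assumption 1 with $\kappa=1/5$ and $\lambda^*\le1$. The method may know everything except $d$.*

> **Why a better dual update cannot help.** In this instance the available policies form a strictly curved arc. An average of points on the arc lies off it by at least a constant times their mean-square spread. Statistical uncertainty forces a mean-square error of order $1/t$, even for an unbiased multiplier.

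### 3.2. A Complex Multiplier Augments the Energy

For $z=\lambda+i\omega$, define $\pi_z$, $P_z$ and $G(z)$ by the formulas of Section 2. Then $\pi_z$ is a complex measure of total mass one. For small $\omega$, its real part is a policy.

**Proposition 3.2.** *Let $\|\omega\|\le1/3$.*

*(a) **(Augmented energy.)** The measure $\operatorname{Re}\pi_z$ is the Boltzmann policy with energy*
$$
\mathcal L_C=\mathcal L(s,a,\lambda)-\log\cos y,\qquad y=\omega\cdot g(s,a)-\arg\mathbb E_{a'\sim\pi_\lambda}e^{i\omega\cdot g(s,a')},
$$
*where $|y|\le2/3$. If the critics are twice differentiable in $a$, then*
$$
\nabla_a^2\mathcal L_C=\nabla_a^2\mathcal L+\sec^2y\;\nabla_a(\omega\cdot Q_c)\nabla_a(\omega\cdot Q_c)^\top+\tan y\;\nabla_a^2(\omega\cdot Q_c).
$$

*(b) **(Sampling.)** Given $s\sim d$, draw $a,a'$ independently from $\pi_\lambda(\cdot|s)$ and put $\theta=\omega\cdot(g(s,a)-g(s,a'))$. Accept the pair with probability $\cos\theta$, and otherwise redraw both actions. Each attempt succeeds with probability at least $8/9$. The accepted $a$ has law $\operatorname{Re}\pi_z(\cdot|s)$, and*
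$$
Y=(1-i\tan\theta)\,g(s,a)\qquad\text{satisfies}\qquad \mathbb EY=G(z),\quad\|Y\|\le4/3 .
$$

*(c) **(Holomorphy.)** If $|f|\le1$, then $z\mapsto\int f\,dP_z$ is holomorphic and bounded by $4/3$ on $\{\|\operatorname{Im}z\|<1/3\}$.*

Since $-\log\cos y=y^2/2+O(y^4)$, this is an augmented Lagrangian. For one constraint, it adds the rank-one curvature sought by Cheng et al., with $\rho\approx\omega^2$. However, the penalty is centred at a mean cost of the current state, and $\omega$ will be learned by dual ascent.

To learn it, we use the random factor
$$
\zeta=2e^{i\varphi},\qquad \varphi\text{ has density }\frac{1+\cos\varphi}{2\pi}\text{ on }[-\pi,\pi].
$$
It satisfies $\mathbb E\zeta=1$ and $\mathbb E\zeta^k=0$ for all $k\ge2$. Hence every holomorphic polynomial $p$ obeys
$$
\mathbb E_\zeta\,p(z+\eta\zeta Y)=p(z)+\eta\,\nabla p(z)\cdot Y. \tag{1}
$$
The right side is linear in $Y$. The variance and all higher moments of the sampling noise therefore drop out.

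**Theorem 3.3 (Complex stochastic approximation).** *Equip $\mathbb C^\nu$ with any Hermitian inner product. Let $G$ be a holomorphic map from the ball $B=\{\|z-z^*\|<1\}$ to $\mathbb C^\nu$, with $G(z^*)=0$ and $\|G\|\le1$. Suppose that $A=-G'(z^*)$ satisfies $\operatorname{Re}\langle u,Au\rangle\ge\sigma\|u\|^2$ for some $\sigma\in(0,1]$ and all $u$.*

*Let $z_{t+1}=z_t+\eta\zeta_tY_t$ be adapted to $(\mathcal F_t)$, where $\zeta_t$ is a copy of $\zeta$ independent of $(\mathcal F_t,Y_t)$. Whenever $z_t\in B$, assume that $\|Y_t\|\le1$ and $\mathbb E[Y_t|\mathcal F_t]=G(z_t)$. Let $0<\eta\le\sigma/20$ and $\|z_0-z^*\|\le\sigma/20$, and put*
$$
\tau=\min\{t:\|z_t-z^*\|>\sigma/10\},\qquad \delta=e^{-\sigma^3/(2200\eta)} .
$$

*(a) **(Stability.)** We have $\mathbb P(\tau\le t)\le2t\delta$. For $x\ge0$,*
$$
\mathbb P\Big(\tau>t,\ \ \|z_t-z^*\|^2>\frac{\sigma^2}{400}e^{-\eta\sigma t/2}+\frac{16\eta}{\sigma}(1+x)\Big)\le e^{-x}.
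$$

*(b) **(Exponentially small bias.)** Let $F$ be holomorphic on $B$ with $|F|\le1$. Let $t_0\le t$, and let $W$ be $\mathcal F_{t_0}$-measurable with $|W|\le1$. Then*
$$
\Big|\mathbb E\big[W\,(F(z_t)-F(z^*))\,\mathbf 1_{\tau>t}\big]\Big|\le e^{-\eta\sigma(t-t_0)/4}+t\delta .
$$

The constants do not depend on the dimension $\nu$. For a ball of radius $r$ and a bound $M$ on $G$ and $Y_t$, apply the theorem to $(z-z^*)/r$ and $Y_t/M$. The step becomes $\eta M/r$ and the stability constant becomes $\sigma r/M$.

> **What the penalty does.** Apply (b) to $F(z)=(z_j-\lambda_j^*)(z_k-\lambda_k^*)$ and take real parts. On the event $\tau>t$, and up to the error in (b),
> $$\mathbb E[\omega_t\omega_t^\top]=\mathbb E[(\lambda_t-\lambda^*)(\lambda_t-\lambda^*)^\top].$$
> The average penalty matches the fluctuation of the multiplier without any tuning. The same theorem gives this cancellation at every higher order.

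### 3.3. Algorithms and Discrepancy Analysis

**Fixed Critics.** Let $\Lambda>0$ be a known bound on $\|\lambda^*\|$.

> **Algorithm 1.** Inputs: $n,\eta,\kappa,\Lambda$.
>
> 1. Starting from $\lambda=0$, play $\pi_\lambda$ for $n$ rounds. After each round, project $\lambda+\Lambda n^{-1/2}g(s,a)$ onto $\{\lambda\ge0,\ \|\lambda\|\le\Lambda\}$. Let $\bar\lambda$ be the average of the multipliers played.
> 2. Keep the constraints with $\bar\lambda_i>\kappa/2$ and fix the other multipliers at zero. Let $z_0$ be the retained part of $\bar\lambda$.
> 3. For $t=0,1,\dots$, play $a_t$ and form $Y_t$ by Proposition 3.2(b) at $z_t$. Set $z_{t+1}=z_t+\eta\zeta_tY_t$.
>
> If $\|\operatorname{Im}z_t\|$ ever exceeds $1/3$, stop updating and play $\pi_{\bar\lambda}$.

Each round uses one state and, on average, at most $9/4$ draws from an ordinary Lagrangian-guided sampler. No partition function is evaluated.

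**Theorem 3.4.** *Suppose Assumption 1 holds, $\pi_\lambda$ is sampled exactly, and $0<\eta\le\kappa/320$. There is an absolute constant $c>0$ such that, with*
$$
\varepsilon_t=2e^{-c\kappa^6n/\Lambda^2}+4t\,e^{-c\kappa^3/\eta},
$$
*Algorithm 1 satisfies the following.*

*(a) **(Each round.)** $\ \mathrm{TV}(\mathrm{Law}(X_t),P^*)\le2e^{-\eta\kappa t/4}+\varepsilon_t$.*

*(b) **(One run.)** For every measurable $f$ with values in $[0,1]$,*
$$
\mathbb E\Big(\frac1N\sum_{t<N}f(X_t)-\int f\,dP^*\Big)^2\le\frac{17}{\eta\kappa N}+\varepsilon_N .
$$

Let $L=\log(2/(\kappa\varepsilon))$, and take $\eta$ to be a small multiple of $\kappa^3/L$. Part (a) then gives error $\varepsilon$ after
$$
O\big(\kappa^{-4}L^2+\Lambda^2\kappa^{-6}L\big)
$$
rounds, including the warm-up. If each round's sampler is only within total variation distance $\xi$ of the ideal one, a coupling adds at most $(n+t+1)\xi$ to the bound in (a).

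**Learned Critics.** Now consider a finite MDP with episodes of length $H$. The states form $H$ layers and are all reachable. The transitions and initial distribution are unknown. A reward $r(s,a)$ and a vector $g(s,a)$, the cost minus $h/H$, are observed at each visit. The problem is
$$
\max_\pi\ \mathbb E\sum_{j=1}^H\big(r(s_j,a_j)-\log\pi(a_j|s_j)\big)\qquad\text{subject to}\qquad\mathbb E\sum_{j=1}^Hg(s_j,a_j)\le0 .
$$
Here $D(\lambda)$ is the optimal regularized value for the reward $r-\lambda\cdot g$. The outcome $X_t$ is a whole episode, and $P^*$ is its law under the optimal policy.

We keep the architecture of two critics and a multiplier, and make all of $z=(q,q_c,\lambda)$ complex. Put
$$
\ell=q-\lambda\cdot q_c,\qquad v(s)=\log\sum_ae^{\ell(s,a)},\qquad \pi_z=e^{\ell-v},
$$
using the principal logarithm. Along an episode, let $\Phi_0=0$ and $\Phi_j=\Phi_{j-1}+\operatorname{Im}(\ell(s_j,a_j)-v(s_j))$.

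> **Algorithm 2.** Inputs: $n,\eta$.
>
> 1. Play uniformly for $n$ episodes and solve the empirical problem. Keep the constraints with positive multipliers. Let $z_0$ consist of the resulting critics and multipliers, where the reward critic includes future entropy.
> 2. In each later episode, choose $a_j$ with probability proportional to
> $$e^{\operatorname{Re}\ell(s_j,a)}\cos\big(\Phi_{j-1}+\operatorname{Im}\ell(s_j,a)-\operatorname{Im}v(s_j)\big).$$
> 3. Form a vector $U$ whose $\lambda$ component is $\sum_jg(s_j,a_j)$. At each visited pair $(s,a)$ with successor $s'$, its $q$ and $q_c$ components are
> $$r(s,a)+\textstyle\sum_{a'}\pi_z(a'|s')\big(q(s',a')-\ell(s',a')+v(s')\big)-q(s,a),$$
> $$g(s,a)+\textstyle\sum_{a'}\pi_z(a'|s')\,q_c(s',a')-q_c(s,a).$$
> The sums over $a'$ are omitted in the last layer, and all other components are zero.
> 4. Set $z\leftarrow z+\eta\zeta(1+i\tan\Phi_H)\,U$ with a fresh $\zeta$.
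>
> If step 1 has no solution, or if $\max|\operatorname{Im}\ell|$ ever exceeds $1/(3H)$, play uniformly from then on.

**Theorem 3.5 (Coupled dynamics).** *Suppose the dual function of this MDP satisfies Assumption 1. There are constants $C,c>0$, depending only on the instance, such that for all $n,t\ge1$ and $\eta>0$,*
$$
\mathrm{TV}(\mathrm{Law}(X_t),P^*)\le C\big(e^{-cn}+e^{-c\eta t}+t\,e^{-c/\eta}\big).
$$

Taking $n=t=\lfloor T/2\rfloor$ and $\eta=T^{-1/2}$ gives error $O(e^{-c'\sqrt T})$ for some $c'>0$. This choice requires no knowledge of the instance, and the critics and multipliers share one step size.

## 4. Conclusion

A fluctuating multiplier biases the played policy, and in the worst case no state-independent penalty reduces the error below order $1/t$. For nondegenerate problems, a penalty learned as the imaginary part of the multiplier cancels this bias up to an exponentially small remainder. In finite episodic MDPs, the same mechanism cancels the bias caused by noisy critics.

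## Impact Statement

These results concern expected costs and action distributions. They do not certify the safety of an individual episode or of the warm-up.

## Appendix A. More Literature Review

Several ingredients have precedents.

- Ceperley and Dewing (1999) compensate Gaussian noise in an energy by a penalty proportional to its variance.
- Stefanski (1989) adds imaginary noise to estimate analytic functions of a normal mean without bias.
- Drummond and Gardiner (1980) and Salcedo (1997) represent signed or complex distributions by probability measures on a complexified space. The law of $\zeta$ is such a representation of $p\mapsto p(0)+p'(0)$.
- Castella et al. (2009) use complex time steps to overcome order barriers for deterministic splitting methods.

Very small bias is also attainable offline. Bernoulli factories produce one exact output from many input samples (Nacu and Peres, 2005). Our contribution is a constant-step online recursion in which every round plays an action and makes one update, and no model of the noise is needed.

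## Appendix B. Limitations and Future Directions

The theorems concern the algorithms above and do not establish convergence of ALGD itself. They use fresh on-policy samples and a warm-up. We do not treat replay buffers or neural critics, and we report no experiments.

A single iterate still fluctuates on the scale $\sqrt\eta$. The exponential accuracy belongs to the law of the actions, and the bounds are useful only up to times of order $e^{c/\eta}$. We do not claim that the exponent in $\log^2(1/\varepsilon)$ is optimal. Strict complementarity cannot simply be dropped (Remark C.1).

## Appendix C. Theoretical Analysis

### C.1. Proof of Proposition 3.1

**Step 1: The instances.** State 1 has probability $p$ and state 2 has probability $1-p$. The safe action has reward and cost zero. The risky action has cost 1, with reward $1$ at state 1 and $1+\log2$ at state 2. The threshold is $7/12$.

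For any $\Psi$, the odds of the risky action at state 2 are twice its odds at state 1. If its probability at state 1 is $u$, its probability at state 2 is therefore $f(u)=2u/(1+u)$. The constraint is tight when
$$
p=p(u)=\frac{17u-7}{12u(1-u)} .
$$
Let $\Delta=1/(24\sqrt t)$. Consider the two instances $p=p(u^*)$ with $u^*\in\{\frac12,\frac12+\Delta\}$. We have $p(\frac12)=\frac12$ and
$$
0\le p(\tfrac12+\Delta)-\tfrac12=\frac{17\Delta+6\Delta^2}{3-12\Delta^2}\le6\Delta\le\tfrac14 .
$$
In both instances, $\lambda^*=1-\log\frac{u^*}{1-u^*}\in[0.8,1]$. Both optimal risky probabilities lie in $[\frac12,\frac{26}{37}]$, so $D''(\lambda^*)\ge1/5$.

**Step 2: Fluctuation is unavoidable.** Let $u$ be the value chosen for the $t$-th round. The two instances differ only in the law of the states. The KL divergence from the second history to the first is thus at most $4t(6\Delta)^2=1/4$. By Pinsker's inequality, the two laws of $u$ overlap in mass at least $1/2$.

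The squared distances from any $u$ to the two targets sum to at least $\Delta^2/2$. Hence $\mathbb E(u-u^*)^2\ge\Delta^2/8$ in one of the instances.

**Step 3: Fluctuation causes bias.** On $[0,1]$ we have $0\le f'\le2$ and $f''\le-1/2$. Therefore
$$
f(u)\le f(u^*)+f'(u^*)(u-u^*)-\tfrac14(u-u^*)^2 .
$$
Taking expectations gives
$$
2|\mathbb Eu-u^*|+|\mathbb Ef(u)-f(u^*)|\ge\Delta^2/32 .
$$
Since $u$ is independent of the current state, the error equals $p|\mathbb Eu-u^*|+(1-p)|\mathbb Ef(u)-f(u^*)|$. This is at least $\Delta^2/256\ge10^{-6}/t$. ∎

**Remark C.1 (The margin is needed).** Lower both risky rewards by one, and let $p$ range over $[\frac14,\frac34]$. The optimal $u^*(p)$ equals $1/2$ for $p\ge1/2$. For $p\le1/2$ it is smooth, with slope $3/17$ at $p=1/2$. Thus it is a nonzero multiple of $|p-\frac12|$ plus a function with Lipschitz derivative.

For any method, the probability of the risky action at state 1 in round $t$ is a polynomial in $p$ of degree at most $t$. The best uniform approximation error at this degree is $\Theta(1/t)$ for $|p-\frac12|$, and $O(1/t^2)$ for a function with Lipschitz derivative. These are the theorems of Bernstein and Jackson; see DeVore and Lorentz (1993). So every method has worst-case error $\Omega(1/t)$ on this family.

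### C.2. Proof of Proposition 3.2

Fix $s$ and let $\chi=\mathbb E_{\pi_\lambda}e^{-i\omega\cdot g}$. Since $|\omega\cdot g|\le1/3$, we have $|\chi|\ge\cos(1/3)$ and $|\arg\chi|\le1/3$. Hence $|y|\le2/3$, and
$$
\pi_z=\pi_\lambda e^{-i\omega\cdot g}/\chi=\pi_\lambda e^{-iy}/|\chi| .
$$
The real part is $\pi_\lambda\cos y/|\chi|$, which is positive and has mass one. Differentiating its energy twice proves (a).

For (b), consider the complex measure
$$
\pi_z(a)\,\overline{\pi_z(a')}=\pi_\lambda(a)\pi_\lambda(a')\,e^{-i\theta}/|\chi|^2 .
$$
It has mass one and first marginal $\pi_z$. Its real part is the law of the accepted pair, and the acceptance probability is $|\chi|^2\ge8/9$. The complex measure has density $1-i\tan\theta$ with respect to its real part, which gives $\mathbb EY=G(z)$. Finally, $\|Y\|\le\sec(2/3)\le4/3$.

For (c), $\int f\,d\pi_z(\cdot|s)$ is a ratio of entire functions whose denominator does not vanish on the given set. It is bounded by $1/|\chi|\le4/3$. Integration over $s$ preserves both the bound and holomorphy. ∎

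### C.3. Proof of Theorem 3.3

Write $u_t=z_t-z^*$ and $b=\sigma/5$. Expand $G$ into homogeneous polynomials:
$$
G(z^*+u)=-Au+\sum_{j\ge2}G_j(u).
$$
Cauchy's estimate on complex lines gives $\|A\|\le1$ and $\|G_j(u)\|\le\|u\|^j$. Also,
$$
\sum_{j\ge2}b^{j-1}=\frac b{1-b}\le\frac\sigma4 . \tag{2}
$$
On the event $\tau>t$, we have $\|u_t\|\le b/2$ and $\|u_{t+1}\|\le b/2+2\eta\le b$.

**Step 1: Stability.** On $\tau>t$, inequality (2) gives $\operatorname{Re}\langle u_t,G(z_t)\rangle\le-\sigma\|u_t\|^2/2$. Moreover,
$$
\|u_{t+1}\|^2\le\|u_t\|^2+2\eta\operatorname{Re}\langle u_t,\zeta_tY_t\rangle+4\eta^2 .
$$
The middle term has absolute value at most $4\eta\|u_t\|$ and conditional mean at most $-\eta\sigma\|u_t\|^2$. Put $\gamma=\sigma/(16\eta)$. By Hoeffding's lemma,
$$
\begin{aligned}
\log\mathbb E\big[e^{\gamma\|u_{t+1}\|^2}\,\big|\,\mathcal F_t\big]
&\le\gamma(1-\eta\sigma+8\gamma\eta^2)\|u_t\|^2+4\gamma\eta^2\\
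&=\gamma(1-\eta\sigma/2)\|u_t\|^2+\eta\sigma/4 .
\end{aligned}
$$
Let $E_t=\mathbb E[e^{\gamma\|u_t\|^2}\mathbf 1_{\tau\ge t}]$. Jensen's inequality gives $E_{t+1}\le e^{\eta\sigma/4}E_t^{1-\eta\sigma/2}$, and hence
$$
\log E_t\le\frac{\gamma\sigma^2}{400}e^{-\eta\sigma t/2}+\frac12 .
$$
Markov's inequality now gives the second claim in (a). It also gives
$$
\mathbb P(\tau=t)\le E_t\,e^{-\gamma\sigma^2/100}\le e^{1/2}e^{-3\sigma^3/(6400\eta)}\le2\delta .
$$
Summing over times proves the first claim.

**Step 2: A norm on moments.** For a holomorphic homogeneous polynomial $p$ of degree $k$, let $\|p\|=\sup_{\|u\|\le1}|p(u)|$.

We use Kellogg's inequality (Kellogg, 1928; equivalently, Banach, 1938). It states that a real homogeneous polynomial of degree $k$, bounded by one in absolute value on a Euclidean unit ball, has gradient of norm at most $k$ on that ball. Applying it to $\operatorname{Re}(e^{i\alpha}p)$ for each real $\alpha$ gives
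$$
|\nabla p(u)\cdot w|\le k\,\|p\|\,\|u\|^{k-1}\|w\| . \tag{3}
$$
For $t\ge t_0$, define
$$
\mu_k(t)=b^{-k}\sup_{p}\big|\mathbb E[W\,p(u_t)\,\mathbf 1_{\tau>t}]\big|,\qquad \mu(t)=\sup_{k\ge1}\mu_k(t),
$$
where $p$ ranges over such polynomials of degree $k$ with $\|p\|\le1$. Since $\|u_t\|\le b/2$ on $\tau>t$, we always have $\mu_k(t)\le2^{-k}$. In particular,
$$
\mu_k(t)\le\delta\qquad\text{for }k>\sigma/\eta . \tag{4}
$$

**Step 3: The remaining degrees contract.** Fix $k\le\sigma/\eta$ and a polynomial $p$ as above. Combine (1) with Euler's identity $p(u)=k^{-1}\nabla p(u)\cdot u$. On $\tau>t$, this gives
$$
\mathbb E[p(u_{t+1})|\mathcal F_t]=\frac1k\nabla p(u_t)\cdot(I-\eta kA)u_t+\eta\sum_{j\ge2}\nabla p(u_t)\cdot G_j(u_t). \tag{5}
$$
The series converges uniformly on this event. Since $\eta k\le\sigma$,
$$
\|I-\eta kA\|^2\le1-2\eta k\sigma+\eta^2k^2\le1-\eta k\sigma .
$$
By (3), the first term of (5) is a homogeneous polynomial of degree $k$ with norm at most $1-\eta k\sigma/2$. Likewise, $\nabla p\cdot G_j$ is homogeneous of degree $k+j-1$ with norm at most $k$.

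Multiply (5) by $b^{-k}W\mathbf 1_{\tau>t}$ and take expectations. On the left, replacing $\mathbf 1_{\tau>t}$ by $\mathbf 1_{\tau>t+1}$ changes the result by at most $\mathbb P(\tau=t+1)$, because $|p(u_{t+1})|\le b^k$. Using (2), we obtain
$$
\begin{aligned}
\mu_k(t+1)&\le\Big(1-\frac{\eta k\sigma}2+\eta k\sum_{j\ge2}b^{j-1}\Big)\mu(t)+\mathbb P(\tau=t+1)\\
&\le(1-\eta\sigma/4)\,\mu(t)+\mathbb P(\tau=t+1).
\end{aligned}
$$
Together with (4) and $\mu(t_0)\le1$, induction yields
$$
\mu(t)\le e^{-\eta\sigma(t-t_0)/4}+\delta+\mathbb P(\tau\le t).
$$

**Step 4: General test functions.** Expand $F(z^*+u)-F(z^*)=\sum_{k\ge1}F_k(u)$ into homogeneous polynomials. Cauchy's estimate gives $\|F_k\|\le1$. The left side of (b) is therefore at most $\sum_{k\ge1}b^k\mu(t)\le\mu(t)/4$. For $t\ge1$, part (a) completes the proof. For $t=0$, use $\mu(0)\le1$. ∎

### C.4. Proof of Theorem 3.4

**Step 1: Warm-up.** This step is the standard analysis of projected stochastic gradient descent (Nemirovski et al., 2009). Let $\lambda_j$ and $g_j$ be the multiplier and cost vector in warm-up round $j$. Telescoping the squared distances to $\lambda^*$ gives $\sum_jg_j\cdot(\lambda^*-\lambda_j)\le\Lambda\sqrt n$. By convexity,
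$$
D(\bar\lambda)-D(\lambda^*)\le\frac\Lambda{\sqrt n}+\frac1n\sum_j\big(G(\lambda_j)-g_j\big)\cdot(\lambda^*-\lambda_j).
$$
The summands are martingale differences bounded by $4\Lambda$. By Azuma's inequality, the left side is at least $\Delta$ with probability at most $2e^{-n\Delta^2/(128\Lambda^2)}$. If $\Lambda/\sqrt n>\Delta/2$, this bound exceeds one and holds trivially.

For a feasible unit direction $w$, put $\psi(x)=D(\lambda^*+xw)$. Then $\psi'(0)\ge0$ and $\psi''(0)\ge\kappa$. Also $|\psi'''|\le2\psi''$, because a variable in $[-1,1]$ has absolute third central moment at most twice its variance. Thus $\psi$ is nondecreasing, and $\psi(x)-\psi(0)\ge\kappa x^2/3$ for $0\le x\le1/5$.

Take $\Delta=\kappa(\kappa/240)^2/3$. Except with probability $2e^{-c\kappa^6n/\Lambda^2}$, we have $\|\bar\lambda-\lambda^*\|\le\kappa/240$. The retained constraints are then exactly those with $\lambda_i^*>0$.

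**Step 2: Complex ascent.** Condition on a successful warm-up and restrict to the retained coordinates. There $G(\lambda^*)=0$ and $-G'(\lambda^*)\succeq\kappa I$. By Proposition 3.2, Theorem 3.3 applies with $r=1/3$ and $M=4/3$. The rescaled step is $4\eta$, and $\sigma=\kappa/4$. Both the rescaled step and the rescaled initial distance are at most $\sigma/20$.

Let $f$ take values in $[0,1]$ and put $F(z)=\int f\,dP_z$. On $\tau>t$, we have $\mathbb E[f(X_t)|\mathcal F_t]=\operatorname{Re}F(z_t)$. Apply Theorem 3.3(b) to $3F/4$, and add the probabilities of exit and of warm-up failure. For every real $\mathcal F_{t_0}$-measurable $W$ with $|W|\le1$, this gives
$$
\Big|\mathbb E\Big[W\Big(f(X_t)-\int f\,dP^*\Big)\Big]\Big|\le2e^{-\eta\kappa(t-t_0)/4}+\varepsilon_t . \tag{6}
$$
Taking $W=1$ and $t_0=0$ proves (a).

For (b), expand the square. For each pair $t'<t$, apply (6) with $t_0=t'+1$ and $W=f(X_{t'})-\int f\,dP^*$. The total is at most
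$$
\frac1N+\frac4{N(1-e^{-\eta\kappa/4})}+\varepsilon_N\le\frac{17}{\eta\kappa N}+\varepsilon_N .\qquad∎
$$

### C.5. Proof of Theorem 3.5

Let $Q_\lambda$ be the optimal soft action value for the reward $r-\lambda\cdot g$, and let $\pi_\lambda\propto e^{Q_\lambda}$. Write $Q^\pi$ for the reward critic including future entropy, and $Q_c^\pi$ for the critic of $g$. Backward induction in the soft Bellman equation gives
$$
Q_\lambda=Q^{\pi_\lambda}-\lambda\cdot Q_c^{\pi_\lambda},\qquad\nabla_\lambda Q_\lambda=-Q_c^{\pi_\lambda},\qquad\nabla D(\lambda)=-\mathbb E_{\pi_\lambda}\sum_jg(s_j,a_j). \tag{7}
$$
In Steps 1 and 2 we restrict to the active constraints. Put $\pi^*=\pi_{\lambda^*}$ and $z^*=(q^*,q_c^*,\lambda^*)=(Q^{\pi^*},Q_c^{\pi^*},\lambda^*)$.

**Step 1: The mean field is holomorphic.** In a complex neighbourhood of the real point $z^*$, we have $|\operatorname{Im}\ell|<1/(3H)$. There $v$ is holomorphic, $|\operatorname{Im}v|<1/(3H)$, and $|\Phi_j|\le2/3$.

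Put $w_0=1$ and $w_j=w_{j-1}\pi_z(a_j|s_j)$, so that $\arg w_j=\Phi_j$. Summing $w_j$ over $a_j$ gives $w_{j-1}$. Hence Algorithm 2 chooses $a_j$ with probability $\operatorname{Re}w_j/\operatorname{Re}w_{j-1}$.

These ratios telescope. The episode therefore has law $\operatorname{Re}P_z$, where $P_z$ is $w_H$ times the initial and transition probabilities. Since $P_z=(1+i\tan\Phi_H)\operatorname{Re}P_z$, the direction $Y=(1+i\tan\Phi_H)U$ has mean
$$
G(z)=\sum_{X}P_z(X)\,U(z,X).
$$
This is a finite sum of holomorphic functions, and $Y$ is bounded near $z^*$. By (7), $\pi_{z^*}=\pi^*$. The Bellman residuals vanish at $z^*$ and the active constraints are tight, so $G(z^*)=0$.

**Step 2: The root is linearly stable.** Let $\mathsf D$ be the diagonal matrix of state–action visit probabilities under $\pi^*$. Let $\mathsf P$ be the corresponding state–action transition matrix, with zero rows in the last layer. Then $\mathsf K=\mathsf D(I-\mathsf P)$ is triangular with positive diagonal, because the MDP is layered and every pair is visited with positive probability.

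For a perturbation $(\dot q,\dot q_c,\dot\lambda)$, put $e=\dot q-\lambda^*\cdot\dot q_c$. Then $\dot\ell=e-\dot\lambda\cdot q_c^*$, so the policy perturbation $\dot\pi$ depends only on $(e,\dot\lambda)$.

Each critic component of $G$ is a visit weight times a Bellman residual. The residuals vanish at $z^*$, so derivatives of the visit weights do not contribute. We compute three blocks.

- The derivative of $G_q-\lambda^*\cdot G_{q_c}$ is $-\mathsf Ke$. Indeed, the terms involving $\dot\pi$ are multiples of $\sum_a\dot\pi(a|s')(Q_{\lambda^*}-\log\pi^*-1)(s',a)$. This sum vanishes, because the second factor is constant in $a$ and $\sum_a\dot\pi(a|s')=0$.
- The derivative of $G_\lambda$ is $-\nabla^2D(\lambda^*)\dot\lambda$ plus a linear function of $e$. Indeed, when $e=0$, (7) shows that $\dot\ell$ is the derivative of $Q_\lambda$ in the direction $\dot\lambda$.
- The derivative of $G_{q_c}$ is $-\mathsf K\dot q_c$, separately for each constraint, plus a linear function of $(e,\dot\lambda)$.

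In the coordinates $(e,\dot\lambda,\dot q_c)$, the matrix $A=-G'(z^*)$ is thus block triangular, and all its eigenvalues are positive.

The matrix $S=\int_0^\infty \exp(-xA^\top)\exp(-xA)\,dx$ is positive definite and satisfies $A^\top S+SA=I$. In the inner product defined by $S$, we therefore have $\operatorname{Re}\langle u,Au\rangle\ge\sigma\|u\|^2$ for some $\sigma>0$. After rescaling, Theorem 3.3 applies for all small $\eta$ and all $z_0$ in a fixed neighbourhood of $z^*$.

**Step 3: The warm-up succeeds.** The dual function, its gradient and the critics are jointly continuous in the model and in $\lambda$. The dual function is convex, and Assumption 1 makes $\lambda^*$ its unique minimizer. So for models close to the true one, minimizers exist and are close to $\lambda^*$.

For such models, the active multipliers stay positive. For each inactive constraint the partial derivative stays positive, which forces its multiplier to be zero. Thus every sufficiently accurate empirical model gives the correct active set and an admissible $z_0$.

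Under uniform play, each state–action pair has positive visit probability. By Hoeffding's inequality, the empirical model is sufficiently accurate except with probability $Ce^{-cn}$.

**Step 4: Conclusion.** For a set $\mathcal E$ of episodes, $F(z)=P_z(\mathcal E)$ is holomorphic near $z^*$ and bounded by $\sec(2/3)\le4/3$. On $\tau>t$, we have $\mathbb P(X_t\in\mathcal E|\mathcal F_t)=\operatorname{Re}F(z_t)$. Theorem 3.3 and Step 3 give the claimed bound for small $\eta$, uniformly in $\mathcal E$. Enlarging $C$ makes the bound trivial for all other $\eta$. ∎
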